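# Counting Mask Bits: The Randomness Cost of Imperfect Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantile tool judges a masked circuit by the mutual information $I(X;S|D)$ between probed wires $X$ and the secret $S$, given uniform known data $D$. We ask how small this leakage can be when the entire circuit, input sharing included, has only $r$ random bits.

We show that any $t$-probing secure circuit with $W$ wires can be run from $r$ random bits so that any $t$ wires, including those of the mask generator, leak at most $2^{t-r}$ nats. This requires $2r+O(\log t+\log\log rW)$ bits of data. For $t\ge2$ and long secrets that enter by XOR masking, the resulting seed length is optimal up to five bits. For fixed $t$, large $r$ and long inputs, we find the exact constant: the optimal leakage is asymptotic to $((1+\eta)^t-1-t\eta)\,2^{-r-1}$, where $\eta$ is a parameter of the symmetric noise on each wire and $\eta=1$ is noiseless. With no assumption on the inputs, $t+\log(1/\varepsilon)+\log\log G+O(\log t)$ bits give leakage $\varepsilon$ for a function of circuit size $G$. The best earlier bound we know, which gives perfect security, is $O(t\log tG)$. All results concern at most $t$ glitch-free probes.

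**Keywords:** Side-channel attacks · Masking · Randomness complexity

## 1 Introduction

Masking protects a computation against side-channel attacks by replacing its values with random shares. The usual goal is $t$-probing security, which requires any $t$ wires to be independent of the secret [ISW03]. Random bits are expensive on embedded devices, so much work has gone into using fewer of them.

**Randomness cost.** At first order, two random bits protect a circuit of any size [GMKM18]. This does not extend to higher orders. The masked bits of an $n$-bit secret must be $t$-wise independent, which takes $\Omega(t\log(n/t))$ random bits when $t\ge2$. The best general construction we know uses $O(t\log tG)$ bits for a circuit of size $G$ [GIS22].

**Imperfect masking.** Hadžić, Cassiers, Primas, Mangard and Bloem [HCP+24] argue that exact independence is more than is needed. A small low-order leak does no harm if a higher-order attack is cheaper anyway. Their tool Quantile bounds $I(X;S|D)$ for a given design, and they apply it to designs that save randomness.

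This raises a question about the designs themselves. *What is the least leakage that $r$ random bits can achieve, and how much randomness does a tolerated imperfection save?*

**Contributions.** Our starting point is an error term of Quantile. The tool simulates each input with a limited number of mask vectors, which biases its entropy estimate. A circuit with $r$ random bits has only $2^r$ mask vectors, and the same sampling error becomes its true leakage. The work lies in generating these vectors inside a probed circuit, and in finding how much of the error can be avoided. Our results are as follows:

- Given mildly long uniform data, $\lceil t+\log(1/\varepsilon)\rceil$ random bits keep the leakage of every $t$ wires at most $\varepsilon$, whatever the size of the circuit (Theorem 1). For $t\ge2$, $\varepsilon\le1/2$ and XOR-masked secrets of at least $t+1/\varepsilon$ bits, more than $t+\log(1/\varepsilon)-4$ bits are necessary (Theorem 2).
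- For fixed $t$, large $r$ and long inputs, we determine the optimal leakage with its constant, for every symmetric noise (Theorem 3). Without noise it is $(2^t-t-1)2^{-r-1}$ to first order.
- In the same setting, at low signal-to-noise ratio (SNR), each further order of effective security costs about $\log(1/\mathrm{SNR})$ random bits (Corollary 2).
- For arbitrary secrets and chosen data, $\log\log G+O(\log t)$ further bits suffice (Theorem 4). In particular, statistical privacy with error $2^{-t}$ takes $O(t)$ random bits for all circuits of size up to $2^{2^t}$.

Section 2 fixes the model. Section 3 determines the seed length up to an additive constant, Section 4 gives the exact constant, and Section 5 treats arbitrary inputs. Section 6 discusses related work and Section 7 concludes. The longer proofs are in Appendices A to C.

## 2 Preliminaries

We first describe masked circuits and their leakage, and then recall a standard compiler.

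**Notation.** Information is measured in nats, $\log$ has base 2, and $R=2^r$. Constants in $O_t(\cdot)$ depend only on $t$. If $P$ has density $1+\Delta$ with respect to $Q$, then $\mathrm{KL}(P\|Q)=\mathbf E_Q\,\psi(\Delta)$, where $\psi(x)=(1+x)\ln(1+x)-x$. For $x\ge-1$,

$$\frac{x^2}2-\frac{x^3}6\le\psi(x)\le x^2,\qquad \Big|\psi(x)-\frac{x^2}2\Big|\le\frac{|x|^3}2. \tag{1}$$

If $X$ has law $P_s$ given $S=s$ and marginal law $\bar P$, then every $Q$ whose support contains that of $\bar P$ satisfies

$$I(X;S)=\mathbf E_s\,\mathrm{KL}(P_s\|Q)-\mathrm{KL}(\bar P\|Q). \tag{2}$$

### 2.1 Masked Circuits

A *masked circuit* $C$ has a secret $S\in\{0,1\}^n$, known data $D$, and an independent uniform seed $M\in\{0,1\}^r$. The bits of $D$ and $M$ are input wires, and ordinary gates have fan-in at most two.

The secret enters through *load gates*. Such a gate reads wires $y_1,\dots,y_k$ and outputs $S_i\oplus y_1\oplus\dots\oplus y_k$. Each secret bit is loaded at least once. Thus $r$ includes the randomness of the input sharing, as in [GMKM18, GIS22].

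The circuit computes $f$ if, for every seed, each bit of $f(S,D)$ is the XOR of designated wires. Size is the number of wires, and every wire may be probed. For independent uniform $S$ and $D$, we write

$$\mathcal I_t(C)=\max_{|X|\le t} I(X;S|D),$$

where $X$ ranges over sets of wires. The circuit is $t$-probing secure exactly when $\mathcal I_t(C)=0$. We write $\mathcal I^{\rm wc}_t(C)$ when the maximum is also taken over all laws of $(S,D)$.

### 2.2 Noisy Leakage

A *symmetric noise* is given by a symmetric law $\nu$ on $[-1,1]$. A wire with value $x$ leaks a number $\theta$ whose density with respect to $\nu$ is $1+(-1)^x\theta$. Different wires have independent noise. We put $\eta=\mathbf E_\nu\theta^2$, and we define $\mathcal I_t^\nu$ like $\mathcal I_t$, with $X$ replaced by its leakage $L$.

Noiseless probing has $\theta=\pm1$ and $\eta=1$. Observing $Y=(-1)^x+\mathcal N(0,\sigma^2)$ is equivalent to observing $\theta=\tanh(Y/\sigma^2)$. In that case $\eta\sim\sigma^{-2}=\mathrm{SNR}$ as $\sigma\to\infty$.

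Given $|\theta|$, the noise is a binary symmetric channel, which contracts mutual information by a factor $\theta^2$ [AG76]. The noise therefore contracts it by $\eta$. Applying this to one wire at a time gives the erasure comparison of [PW15]: for $j$ wires,

$$I(L;S|D)\le\sum_{T\subseteq[j]}\eta^{|T|}(1-\eta)^{j-|T|}\,I(X_T;S|D). \tag{3}$$

### 2.3 A Local Compiler

We use the compiler of [ISW03] with the locality refreshing of [IKL+13, CGZ20]. Appendix A.1 recalls it.

**Proposition 1.** *A function with an unmasked circuit of size $G$ has a $t$-probing secure masked circuit of size $O(Gt^2)$ with the following property. There are sets of masks, called scopes, each of size at most $\kappa=O(t^2)$, such that each mask lies in at most three scopes. Every wire is a function of the masks of one scope and of at most two wire values of the unmasked circuit.*

## 3 Bounding the Number of Random Bits

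In this section, we attach a mask generator to an arbitrary $t$-probing secure circuit $C$. We then show that no design does much better on long secrets.

### 3.1 Probing the Generator

We call the random inputs $u_i$ of $C$ its masks. Each mask gets its own subcircuit, or *evaluator*, which computes $u_i=h(\omega_i,M)$ from the common seed and its own public coefficients $\omega_i$.

Fix the data $d$ and a set $X$ of at most $t$ wires. Let $X_C$ be the part of $X$ that lies in $C$, where mask wires count as wires of $C$. The other wires of $X$ are seed wires or inner wires of evaluators. Let $J$ index the evaluators that contain such an inner wire, so that $|X_C|+|J|\le t$.

Now fix $\omega_J$. Let $F_s(m,u)$ be the value of $X$ on secret $s$ and seed $m$ when the masks outside $J$ are forced to $u$.

**Lemma 1.** *For every $m$ and uniform $U$, the law of $F_s(m,U)$ does not depend on $s$.*

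*Proof.* The wires of $X$ outside $C$ and the masks in $J$ are determined by $(m,\omega_J)$. The wires $X_C$ have their law in the original circuit, conditioned on these values of the masks in $J$. Since $X_C$ and these masks are at most $t$ wires of $C$, that conditional law does not depend on $s$. □

Throughout, $Q$ denotes the law of $F_s(M,U)$. It depends only on $X$, $d$ and $\omega_J$. We write $P_s$ for the true law of $X$ given $s$, $d$ and all coefficients $\omega$, and $I_\omega$ for information with $\omega$ fixed.

Take $h(\omega_i,m)=\langle a_i,m\rangle\oplus p_i$ with independent uniform $\omega_i=(a_i,p_i)\in\{0,1\}^{r+1}$. Given $\omega_J$, the vectors of remaining masks at the $R$ seeds are uniform and pairwise independent. Hence $P_s(x)$ is an average of $R$ pairwise independent indicators. Its mean is $Q(x)$, and its variance is at most $Q(x)(1-Q(x))/R$. By (2) and Jensen's inequality,

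$$\mathbf E_\omega\, I_\omega(X;S|D=d)\le\ln\Big(1+\frac{2^t-1}R\Big)\le\frac{2^t-1}R. \tag{4}$$

The middle expression is Paninski's bias bound [Pan03], the first error term of Quantile. It depends on the number of values of $X$, and not on how many masks influence $X$.

### 3.2 Taking the Coefficients from the Data

Inequality (4) holds on average, and any fixed $\omega$ may be bad for some set of wires. However, $I(X;S|D)$ is itself an average over $D$. We can therefore compute $\omega$ from $D$. The wires of that computation are determined by $D$, so probing them gives nothing.

**Lemma 2.** *Let $C$, the seed and the evaluators have $W'$ wires in total, and let $q>t\log(W'+1)$ be even. Suppose that a circuit of size $K$ samples $\omega$ from uniform bits, and that $\mathbf E_\omega I_\omega(X;S|D=d)\le\varepsilon_X$ for all $d$ and all sets $X$ of at most $t$ of these wires. Let $0<\gamma\le1$ and $2^b\ge4qt^2/\gamma^2$. Then a circuit of size $K\,\mathrm{poly}(q,b)$ computes coefficients in the range of the sampler from $b$ bits of $D$, such that $I(X;S|D)\le\varepsilon_X+\gamma$ for all these $X$ at once.*

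The proof is in Appendix A.2. For the affine evaluators we have $W'\le4rW$, so we may take $q\le2t\log(5rW)$. Choosing $\gamma=1/R$ and using (4) gives the following result.

**Theorem 1.** *Let $C$ be $t$-probing secure with $W$ wires, and let $r\ge1$. Suppose that $D$ has at least $2r+3\log t+\log\log(5rW)+4$ bits. Then the masks of $C$ can be generated from $D$ and $r$ random bits so that the resulting circuit $C'$ has size $W\,\mathrm{poly}(t,r,\log W)$ and*

$$\mathcal I_t(C')\le2^{t-r}.$$

**Example 1.** The precise experiments of [HCP+24] have an error margin of $3\times10^{-4}$ bits for single wires. This exceeds $2^{-13}$ nats. Some implementation of the full AES therefore meets this margin on every pair of wires with 15 random bits in total. With 23 random bits, one meets it on every ten wires. The 128-bit plaintext is long enough in both cases.

### 3.3 A Matching Lower Bound

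Many functions of a short seed cannot all be nearly uncorrelated. Appendix A.3 applies this fact to the outputs of the load gates. The proof allows masks that depend on the data and on secret bits loaded earlier.

**Theorem 2.** *Let $2\le t\le n$ and let $1\le\ell\le t/2$ be an integer. Every masked circuit with $n$ secret bits and $r$ random bits satisfies*

$$\mathcal I_t(C)\ge\min\{1,\,2^{t-2\ell-1-r}\}-\frac12\binom{n-t+2\ell}{\ell}^{-1}.$$

Taking $\ell=\lfloor t/2\rfloor$ shows that perfect security needs $2^r\ge\binom{n-1}{\lfloor t/2\rfloor}$, a classical bound [Rao47]. Taking $\ell=1$ answers our question up to five bits.

**Corollary 1.** *Let $t\ge2$, $0<\varepsilon\le1/2$ and $n\ge t+1/\varepsilon$. Then $\mathcal I_t\le\varepsilon$ requires $r>t+\log(1/\varepsilon)-4$. If $D$ is as long as Theorem 1 requires, then $r=\lceil t+\log(1/\varepsilon)\rceil$ suffices.*

## 4 The Exact Constant

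We now close the remaining gap for fixed $t$, and we include noise. Put

$$\Phi_t(\eta)=(1+\eta)^t-1-t\eta.$$

### 4.1 Optimal Leakage

**Theorem 3.** *For every $t\ge2$ there is a constant $c_t$ such that the following holds for all $r\ge c_t$.*

*(a) Let $f$ have a circuit of size $G\ge4$ and at least $3r+\log\log G+c_t$ data bits. Then $f$ has a 1-probing secure masked circuit $C'$ with $r$ random bits and size $O_t(G\,\mathrm{poly}(r,\log G))$ such that, for every symmetric noise and every $j\le t$,*

$$\mathcal I_j^\nu(C')\le\big(1+c_t2^{-r/4}\big)\,\frac{\Phi_j(\eta)}{2^{r+1}}.$$

*(b) For every symmetric noise, every masked circuit $C$ with $r$ random bits and $n$ secret bits satisfies*

$$\mathcal I_t^\nu(C)\ge\big(1-c_t2^{-r/4}\big)\,\frac{\Phi_t(\eta)}{2^{r+1}}-\frac{t^3}n.$$

Thus, for long secrets, a single circuit is asymptotically optimal for all symmetric noises and all orders up to $t$.

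The constant has a simple explanation. A law on $t$ bits has $2^t-1$ degrees of freedom, and sampling error costs $1/(2R)$ for each. The $t$ single-wire marginals can be made exact. The other $2^t-1-t$ cannot be improved.

To attain the bound, we split the seed into two halves and use the masks

$$u_i=p_i(M_1)\oplus\langle a_i,M_2\rangle. \tag{5}$$

The vectors $a_i$ are linearly independent within each scope, which makes every single wire exact. The $p_i$ are random quadratic polynomials. They turn the rare total failures of affine masks into small biases, which carry less information for the same variance. The proof is in Appendix B.

### 4.2 Effective Security Order

In [HCP+24], a leak is benign if it is smaller than the leakage of all shares of a perfectly masked bit. Let $\Lambda$ be that leakage for $t+1$ shares. Given the bit, the observations have density $1\pm\theta_0\cdots\theta_t$. For Gaussian noise $\mathbf E|\theta|^3=O(\sigma^{-3})$, so (1) gives $\Lambda\sim\eta^{t+1}/2$ as $\mathrm{SNR}\to0$. In the same limit $\Phi_t(\eta)\sim\binom t2\eta^2$.

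Comparing these expressions through Theorem 3 gives a threshold. For the lower bound we first pad a short seed with unused bits.

**Corollary 2.** *Fix $t\ge2$ and $\delta>0$. For Gaussian noise with small enough SNR, put*

$$r_0=(t-1)\log(1/\mathrm{SNR})+\log\binom t2.$$

*If $r\ge r_0+\delta$, the circuits of Theorem 3(a) satisfy $\mathcal I^\nu_t\le\Lambda$. If $r\le r_0-\delta$, every masked circuit with a long enough secret has $\mathcal I_t^\nu>\Lambda$.*

## 5 Arbitrary Secrets and Chosen Data

The constructions above rely on uniform data. Without it we hard-wire the coefficients, and the seed must grow slowly with the circuit.

**Theorem 4.** *(a) For all $t,r\ge1$, every function with a circuit of size $G\ge4$ has a masked circuit $C'$ with $r$ random bits and size $G\,\mathrm{poly}(t,r,\log G)$ such that*

$$\mathcal I_t^{\rm wc}(C')=O\big(2^{t-r}\,t\log(tG)\big).$$

*(b) Every masked circuit with $n\ge2$ secret bits and $\mathcal I_2^{\rm wc}\le1/5$ has $r\ge\log\log n$.*

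The proof is in Appendix C. By Pinsker's inequality, $\mathcal I_t^{\rm wc}\le\varepsilon$ implies that the views for any two secrets are within statistical distance $\sqrt{2\varepsilon}$. So for $t\ge2$, statistical privacy with error $2^{-\lambda}$ takes $t+2\lambda+\log\log G+O(\log t)$ random bits. Table 1 collects the bounds.

*Table 1: Random bits for $t\ge2$, $\varepsilon\le1/5$ and $n\ge t+1/\varepsilon$. The lower bounds assume load gates. The last upper bound assumes the data length of Theorem 1.*

| Requirement | Sufficient | Necessary |
|---|---|---|
| Perfect security | $O(t\log tG)$ [GIS22] | $\log\binom{n-1}{\lfloor t/2\rfloor}$ |
| $\mathcal I_t^{\rm wc}\le\varepsilon$ | $t+\log\frac1\varepsilon+\log\log G+O(\log t)$ | $\max\{t+\log\frac1\varepsilon-4,\ \log\log n\}$ |
| $\mathcal I_t\le\varepsilon$ | $\lceil t+\log\frac1\varepsilon\rceil$ | $t+\log\frac1\varepsilon-4$ |

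## 6 Related Work

### 6.1 Private Circuits with Little Randomness

**Robust generators.** Ishai et al. [IKL+13] introduced generators that remain secure under probing, including small-bias ones, and obtained private circuits with about $t^3$ random bits. Coron, Greuet and Zeitoun [CGZ20] reached $O(t^2\log tG)$ using several independent generators. Goyal, Ishai and Song [GIS22] reached $O(t\log tG)$, counting the input encoder.

**Comparison.** These bounds give perfect security, which ours do not. In exchange, Theorem 4 replaces the factor $\log tG$ with an additive $\log\log G+O(\log t)$, and Theorem 1 removes the dependence on size from the seed. The coefficient of $t$ becomes one. As in [GIS22], our circuits are found by random choices at design time.

### 6.2 Imperfect Masking

Beyne, Dhooghe and Zhang [BDZ20] use linear cryptanalysis to bound the second-order leakage of particular masked ciphers without fresh randomness. Jahandideh, Mennink and Batina [JMB25] use the diffusion layer of Ascon in place of refreshing. Low-entropy masking restricts the masks to a small set, and has been evaluated by mutual information [GSP13]. These works, like [HCP+24], analyze given designs. We are not aware of an earlier determination of the least leakage for a given number of random bits.

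### 6.3 Techniques

Replacing randomness by a small sample is Newman's argument [New91], and (4) is the second-moment computation behind the leftover hash lemma [ILL89].

Almost $k$-wise independent spaces [NN93] have seed lengths of the same shape as Theorem 4. They do not imply it, because their circuits can be probed, and because $t$ wires of the local compiler can depend on about $t^3$ masks.

Removing the single-variable part of the sampling variance is the effect of Latin hypercube sampling [Ste87]. Our lower bounds start from Welch's inequality [Wel74].

## 7 Conclusion and Future Work

In the metric of Quantile, higher-order masking needs a number of random bits that does not depend on the circuit, provided the data is mildly long. For long secrets, each additional bit halves the optimal leakage asymptotically, with the constant given by Theorem 3.

The results have limits. First, they bound each set of $t$ wires separately. They give no useful guarantee against attacks that combine a whole trace, and they ignore glitches. Second, the generators trade random bits for gates, and we have not implemented them. Finally, the lower bounds match only for long secrets. Their proofs apply to any $n$ wires that are $t$-wise uniform given $D$, but the optimum for a fixed 128-bit key and very small $\varepsilon$ remains open.

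## References

[AG76] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 4, 1976.

[BDZ20] T. Beyne, S. Dhooghe, and Z. Zhang. Cryptanalysis of masked ciphers: A not so random idea. In *ASIACRYPT*, 2020.

[BR94] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. In *FOCS*, 1994.

[CGZ20] J.-S. Coron, A. Greuet, and R. Zeitoun. Side-channel masking with pseudo-random generator. In *EUROCRYPT*, 2020.

[GIS22] V. Goyal, Y. Ishai, and Y. Song. Private circuits with quasilinear randomness. In *EUROCRYPT*, 2022.

[GMKM18] H. Groß, L. De Meyer, M. Krenn, and S. Mangard. Masking the AES with only two random bits. IACR ePrint 2018/1007.

[GSP13] V. Grosso, F.-X. Standaert, and E. Prouff. Low entropy masking schemes, revisited. In *CARDIS*, 2013.

[HCP+24] V. Hadžić, G. Cassiers, R. Primas, S. Mangard, and R. Bloem. Quantile: Quantifying information leakage. *IACR TCHES*, 2024(1):433–456.

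[IKL+13] Y. Ishai, E. Kushilevitz, X. Li, R. Ostrovsky, M. Prabhakaran, A. Sahai, and D. Zuckerman. Robust pseudorandom generators. In *ICALP*, 2013.

[ILL89] R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.

[ISW03] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

[JMB25] V. Jahandideh, B. Mennink, and L. Batina. Higher-order deterministic masking with application to Ascon. IACR ePrint 2025/179.

[New91] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 39, 1991.

[NN93] J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Comput.*, 22, 1993.

[Pan03] L. Paninski. Estimation of entropy and mutual information. *Neural Comput.*, 15, 2003.

[PW15] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025, 2015.

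[Rao47] C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. R. Stat. Soc.*, 9, 1947.

[Ste87] M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29, 1987.

[Wel74] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 20, 1974.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

At a constant cost in size, assume that the circuit has AND, NOT and copy gates of fan-out at most two. Use shares indexed by $0,\dots,2t$. A secret bit has $2t$ fresh masks as shares $1,\dots,2t$, and a load gate produces share 0. A data bit is shared as $(D_i,0,\dots,0)$.

Replace each gate by its gadget from [ISW03]. Then refresh its output $(y_0,\dots,y_{2t})$ with fresh masks $u_i$:

$$z_i=u_i\quad(i\ge1),\qquad z_0=\big(\cdots(y_0\oplus(y_1\oplus u_1))\cdots\big)\oplus(y_{2t}\oplus u_{2t}).$$

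The scope of a gate consists of its own masks and the masks that serve as shares of its inputs. The scope of an input consists of its own masks. Each sharing passed between gates is determined by its unmasked value and its masks, so the locality claims hold.

For security, the proof of [ISW03, Theorem 1] assigns at most two share indices to each probe in a gadget. For any index set $T$ containing them, it simulates the probes and the output shares in $T$ from the input shares in $T$.

The refresh has the same property. Assign $i$ to a probe on $u_i$ or $y_i\oplus u_i$, and assign 0 to a probe on a partial sum. For $i\notin T$, simulate $y_i\oplus u_i$ by a uniform bit.

The set $T$ of all assigned indices has at most $2t$ elements. The shares in $T$ of the secret inputs are therefore uniform, and the simulation proceeds gate by gate without $S$. □

### A.2 Proof of Lemma 2

Let $e\in\mathbb F_{2^b}$ be the first $b$ bits of $D$. For each input bit of the sampler, choose an independent uniform polynomial of degree less than $q$ over $\mathbb F_{2^b}$. Feed that input with one coordinate of the value of the polynomial at $e$. The resulting coefficients $\omega(e)$ have the law of the sampler, and they are $q$-wise independent as $e$ varies.

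Fix $X$. Let $Y_e\in[0,t]$ be the average of $I_{\omega(e)}(X;S|D=d)$ over the $d$ that begin with $e$. Then $\mathbf EY_e\le\varepsilon_X$, and $I(X;S|D)$ is the average of the $Y_e$.

The $q$-th central moment of this average is the same as under full independence. By symmetrization and Khintchine's inequality, it is at most $(qt^2/2^b)^{q/2}\le(\gamma/2)^q$. So the bound for $X$ fails with probability at most $2^{-q}$. There are at most $(W'+1)^t<2^q$ sets $X$, so some choice of polynomials works for all of them. □

### A.3 Proof of Theorem 2

Fix a topological order, and let $Z_i$ be the output of the first gate that loads $S_i$.

**Lemma 3.** *For uniform $S$ and any fixed $(d,m)$, the vector $Z$ is uniform on $\{0,1\}^n$.*

*Proof.* The inputs of the gate producing $Z_i$ depend only on $d$, $m$ and secret bits loaded earlier. So the map $S\mapsto Z$ is triangular and bijective. □

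Consequently, $I(Z_T;S|D)$ is the average over $(s,d)$ of the divergence of the law of $Z_T$ from the uniform law.

Put $k=t-2\ell$ and $N=\binom{n-k}\ell$. If $2^k\ge4R$, this divergence is at least $\ln4>1$ for $T=[k]$, and we are done. So assume $2^k\le2R$.

Fix $(s,d)$. The value of $Z_{[k]}$ partitions the seeds into $K\le2^k$ nonempty cells, of sizes $R_1,\dots,R_K$. Let $A,B$ be independent uniform $\ell$-subsets of $[n]\setminus[k]$. Write $z_A(m)=\prod_{i\in A}(-1)^{Z_i}$ at seed $m$, and let $\beta_x$ be the mean of $z_Az_B$ on cell $x$. Keeping only the diagonal terms gives Welch's inequality:

$$\mathbf E_{A,B}\,\beta_x^2=\frac1{R_x^2}\sum_{m,m'\text{ in cell }x}\big(\mathbf E_A\,z_A(m)z_A(m')\big)^2\ge\frac1{R_x}.$$

Let $T=[k]\cup A\cup B$, so that $|T|\le t$. If $A\ne B$, we keep only $Z_{[k]}$ and $z_Az_B$. The chain rule and Pinsker's inequality then show that the divergence of $Z_T$ is at least

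$$\ln\frac{2^k}K+\frac12\sum_x\frac{R_x}R\beta_x^2.$$

If $A=B$, which has probability $1/N$, the same bound holds after subtracting $1/2$. The average divergence is thus at least

$$\ln\frac{2^k}K+\frac K{2R}-\frac1{2N}\ge\frac{2^k}{2R}-\frac1{2N},$$

because the left side decreases in $K$ for $K\le2R$. Now average over $(s,d)$ and take the best pair $A,B$. □

## B Proof of Theorem 3

Let $C$ be the circuit of Proposition 1, with $W$ wires. Give $M_1$ the first $\lfloor r/2\rfloor$ seed bits and $M_2$ the rest. In this appendix, $R_1$ and $R_2$ are the numbers of values of $M_1$ and $M_2$.

We use the masks (5), where the $p_i$ are independent uniform polynomials of degree at most two over $\mathbb F_2$. Each evaluator adds up the terms one at a time. For fixed coefficients, each of its wires is then a polynomial of degree at most two in $M$.

### B.1 Sampling the Linear Parts

**Lemma 4.** *For large $r$, a circuit of size $O_t(Wr)$ samples the vectors $a_i$ with two properties. The vectors of each scope are always linearly independent. Given all the other vectors, $a_i$ takes no value with probability above $(1+O_t(1/R_2))/R_2$.*

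*Proof.* Choose the vectors in order. Call a value forbidden for $a_i$ if it lies in the span of the earlier vectors of some scope containing $i$. At most $3\cdot2^\kappa$ values are forbidden.

Draw two uniform candidates and take the first that is not forbidden. If both are forbidden, take the first allowed entry of a fixed list of $3\cdot2^\kappa+1$ vectors. Each allowed value then has probability between $1/R_2$ and $(1+O_t(1/R_2))/R_2$.

The probability of a full assignment is a product of such factors. It is positive exactly when every scope is linearly independent. Changing $a_i$ affects only its own factor and those of masks sharing a scope with it, of which there are $O_t(1)$.

Given the other vectors, the admissible values of $a_i$ therefore have equal probabilities up to a factor $1+O_t(1/R_2)$. There are at least $R_2-3\cdot2^\kappa$ of them. □

For every outcome, the masks of each scope are jointly uniform over the seed. Each wire of $C$ thus has its original law. The generator does not depend on $S$, so the whole circuit is 1-probing secure.

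### B.2 Moments of the Sampling Error

Fix a set $X$ of $j$ wires, with $2\le j\le t$. Fix $d$ and $\omega_J$, and use the notation of Section 3.1.

The value $F_s(m,u)$ is a function of at most $t\kappa$ polynomials of degree at most two in $(m,u)$. The indicator that they take given values has degree at most $2t\kappa$. A nonzero Boolean function of that degree equals one on at least a fraction $4^{-t\kappa}$ of its inputs. So every nonzero probability of $Q$ is at least $4^{-t\kappa}$.

The support of $P_s$ lies in that of $Q$. Write $P_s=(1+\Delta_s)Q$, and take norms and inner products in $L^2(Q)$.

**Lemma 5.** *Let $\|g\|=1$ and $\xi=\langle\Delta_s,g\rangle$. Over the coefficients outside $J$, given $\omega_J$,*

$$\mathbf E\,\xi^2\le\frac{1+O_t(R^{-1/2})}R,\qquad \mathbf E|\xi|^3=O_t(R^{-5/4}).$$

*Proof.* The lower bound on the probabilities of $Q$ gives $|g|=O_t(1)$. For each $m_1$, take the Fourier expansion

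$$g(F_s(m_1,m_2,u))=\sum_{v,c}\hat g_{m_1}(v,c)\,(-1)^{\langle v,m_2\rangle+\langle c,u\rangle}.$$

Put $a_c=\sum_{i\notin J}c_ia_i$ and $p_c=\sum_{i\notin J}c_ip_i$. Substitute (5) and average over $m_2$. Only the terms with $v=a_c$ remain. The terms with $c=0$ average to $\mathbf E_Qg$, so

$$\xi=\frac1{R_1}\sum_{m_1}Y_{m_1},\qquad Y_{m_1}=\sum_{c\ne0}\hat g_{m_1}(a_c,c)\,(-1)^{p_c(m_1)}.$$

Each $Y_{m_1}$ is a difference of two averages of $g$, so it is $O_t(1)$.

The values of a uniform quadratic polynomial are 4-wise independent, since the second-order Reed–Muller code has dual distance 8. Given the vectors $a_i$, the $Y_{m_1}$ are therefore centered and 4-wise independent. Their average variance is

$$V=\frac1{R_1}\sum_{m_1}\sum_{c\neq0}\hat g_{m_1}(a_c,c)^2=O_t(1).$$

Hence $\mathbf E[\xi^2|a]=V/R_1$, and

$$\mathbf E[\xi^4|a]\le\frac{3V^2}{R_1^2}+O_t\Big(\frac V{R_1^3}\Big)=O_t\Big(\frac V{R_1^2}\Big).$$

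For $c\ne0$, Lemma 4 bounds the probability of each value of $a_c$, given $\omega_J$. Parseval's identity then gives $\mathbf EV\le(1+O_t(1/R_2))/R_2$. This proves the first claim and shows that $\mathbf E\xi^4=O_t(R^{-3/2})$. The second claim follows by Cauchy–Schwarz. □

### B.3 The Upper Bound

Let $\bar\Delta=\mathbf E_s\Delta_s$. By (1), (2) and the convexity of $|x|^3$,

$$I_\omega(X;S|D=d)\le\frac12\,\mathbf E_s\|\Delta_s-\bar\Delta\|^2+\mathbf E_s\mathbf E_Q|\Delta_s|^3.$$

Lemma 5, applied to normalized indicators of points, shows that the last term has expectation $O_t(R^{-5/4})$.

By 1-probing security, $\Delta_s-\bar\Delta$ is orthogonal to the constants and to the $j$ coordinate functions. Let $\Pi$ be the projection onto the orthogonal complement of these functions. Its rank is at most $2^j-j-1$, because that many further functions complete them to a spanning set on $\{0,1\}^j$, and hence on the support of $Q$. Moreover,

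$$\mathbf E_s\|\Delta_s-\bar\Delta\|^2=\mathbf E_s\|\Pi\Delta_s-\Pi\bar\Delta\|^2\le\mathbf E_s\|\Pi\Delta_s\|^2.$$

Apply Lemma 5 to an orthonormal basis of the range of $\Pi$, and then average over $\omega_J$. This gives

$$\mathbf E_\omega I_\omega(X;S|D=d)\le\frac{2^j-j-1}{2R}+O_t(R^{-5/4}).$$

Now use Lemma 2 with $\gamma=R^{-5/4}$ and $q=O_t(\log rG)$. The assumed data length suffices. Every set of $j\le t$ wires of the resulting circuit leaks at most

$$\big(1+O_t(R^{-1/4})\big)\frac{2^j-j-1}{2R}.$$

For $j\le1$ this holds because the leakage is exactly zero.

Finally, insert this bound into (3). The size $|T|$ is binomial, so $\mathbf E[2^{|T|}-|T|-1]=\Phi_j(\eta)$. This proves part (a). □

### B.4 The Lower Bound

We may assume $8^tR^{-1/4}<1$. Choose independent uniform indices $i_1,\dots,i_t\in[n]$, and observe the loads $Z_{i_1},\dots,Z_{i_t}$ with independent noise. For fixed $(s,d)$, let $\mathcal K$ be the divergence of the law of the observations from $\nu^{\otimes t}$.

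If the indices are distinct, Lemma 3 shows that $\mathbf E_{s,d}\mathcal K$ is the leakage of these wires. A repetition has probability at most $t^2/n$, and always $\mathcal K\le t$. It therefore suffices to prove, for each $(s,d)$, that

$$\mathbf E_i\,\mathcal K\ge(1-8^tR^{-1/4})\,\frac{\Phi_t(\eta)}{2R}. \tag{6}$$

Let $z_m\in\{\pm1\}^n$ list the signs $(-1)^{Z_i}$ at seed $m$, and put $\Gamma(m,m')=\langle z_m,z_{m'}\rangle/n$. The observations have density $1+\Delta$, where

$$\Delta=\sum_{\emptyset\ne A\subseteq[t]}\beta_A\prod_{k\in A}\theta_k,\qquad \beta_A=\mathbf E_m\prod_{k\in A}z_m(i_k).$$

**Second moment.** Put $w_k=\mathbf E_{m,m'}\Gamma^k$. This equals $\mathbf E_i\beta_A^2\ge0$ for $|A|=k$, and $w_k\le w_2$ for $k\ge2$. We have

$$\chi:=\mathbf E_i\mathbf E_\nu\Delta^2=\sum_{k\ge1}\binom tk\eta^kw_k=\mathbf E_{m,m'}(1+\eta\Gamma)^t-1.$$

The quantity $(1+\eta\Gamma)^t-1-t\eta\Gamma$ is nonnegative, and it equals $\Phi_t(\eta)$ when $m=m'$. Since $w_1\ge0$, we get

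$$\chi\ge\Phi_t(\eta)/R,\qquad\text{and also}\qquad\chi\ge\eta^2(w_1+w_2). \tag{7}$$

**Third moment.** Odd moments of $\nu$ vanish. A triple $(A_1,A_2,A_3)$ therefore contributes to $\mathbf E_i\mathbf E_\nu\Delta^3$ only if it covers each index zero or two times. Let $k_{12},k_{23},k_{31}$ be the sizes of the pairwise intersections. At most one of them is zero, because the sets are nonempty. The contribution is

$$\eta^{k_{12}+k_{23}+k_{31}}\ \mathbf E\big[\Gamma(m_1,m_2)^{k_{12}}\,\Gamma(m_2,m_3)^{k_{23}}\,\Gamma(m_3,m_1)^{k_{31}}\big],$$

and the power of $\eta$ is at most $\eta^2$.

If all three exponents are positive, then $|\Gamma|\le1$ and Cauchy–Schwarz bound the expectation by $w_2^{3/2}$ in absolute value.

Otherwise, say $k_{31}=0$. Let $H_k$ be the operator with kernel $\Gamma^k$ on functions of a uniform seed. The expectation equals $\langle H_{k_{12}}\mathbf 1,H_{k_{23}}\mathbf 1\rangle$. For $k\ge1$, the operator $H_k$ is positive semidefinite by Schur's product theorem, and its Hilbert–Schmidt norm is at most $\sqrt{w_2}$. Hence

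$$\|H_k\mathbf 1\|^2\le\sqrt{w_2}\,\langle\mathbf 1,H_k\mathbf 1\rangle=\sqrt{w_2}\,w_k\le\sqrt{w_2}\,(w_1+w_2).$$

In both cases, (7) bounds the contribution by $\sqrt{w_2}\,\chi$. There are at most $8^t$ triples, so

$$\mathbf E_i\mathbf E_\nu\Delta^3\le8^t\sqrt{w_2}\,\chi.$$

**Conclusion.** If $w_2\le R^{-1/2}$, the first inequality of (1) gives $\mathbf E_i\mathcal K\ge(1-8^tR^{-1/4})\chi/2$. Then (7) gives (6).

If $w_2>R^{-1/2}$, we use $1+\Delta\le2^t$. On this range $\psi''\ge2^{-t}$, so

$$\mathbf E_i\mathcal K\ge\frac\chi{2^{t+1}}\ge\frac{\eta^2R^{-1/2}}{2^{t+1}}\ge\frac{\Phi_t(\eta)}{2R}.$$

The last step uses $\Phi_t(\eta)\le2^t\eta^2$ and $R^{1/2}\ge4^t$. This proves (6) and part (b). □

## C Proof of Theorem 4

We first recall a tail bound.

**Proposition 2** ([BR94, Lemma 2.3]). *Let $q\ge4$ be even, and let $Y$ be a sum of $q$-wise independent variables in $[0,1]$ with $\mathbf EY=\mu$. Then $\mathbf{Pr}[|Y-\mu|\ge A]\le8\big((q\mu+q^2)/A^2\big)^{q/2}$ for all $A>0$.*

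*Proof of (a).* Take the circuit $C$ of Proposition 1, with $W=O(Gt^2)$ wires. If $r\ge W$, use $C$ itself. Otherwise, let each mask be one coordinate of an independent uniform polynomial of degree less than $q$ over $\mathbb F_{2^r}$, evaluated at $M$. There are $W'=W\,\mathrm{poly}(q,r)$ wires. We can therefore choose an even $q=O(t\log tG)$ with $2^q>(8(W'+1))^t$.

Fix $X$ and condition on $\omega_J$. By Proposition 1, the function $F_s$ depends on $(s,d)$ only through $2t$ unmasked values, so there are at most $4^t$ cases.

In each case and for each value $x$, the count $RP_s(x)$ is a sum of $q$-wise independent indicators with mean $RQ(x)$. Put $\delta=q/R$ and $Q'(x)=Q(x)+\delta$. Proposition 2 with $A^2=16q(\mu+q)$ shows that

$$|P_s(x)-Q(x)|\le4\sqrt{\delta\,Q'(x)},$$

except with probability $8\cdot4^{-q}\le2^{-q}$. A union bound over sets, cases and values gives coefficients for which this always holds. We hard-wire them.

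Since $\delta\le Q'(x)$, we then have $|P_s(x)-Q'(x)|\le5\sqrt{\delta Q'(x)}$. Let $\tau=\sum_xQ'(x)$. Using $\ln\tau\le\tau-1$ and (1),

$$\mathrm{KL}(P_s\|Q'/\tau)\le\sum_xQ'(x)\,\psi\Big(\frac{P_s(x)}{Q'(x)}-1\Big)\le\sum_x\frac{(P_s(x)-Q'(x))^2}{Q'(x)}\le25\,q\,2^{t-r}.$$

By Lemma 1, $Q'$ does not depend on $s$. So (2) gives the claim for every $d$ and every law of $S$. □

*Proof of (b).* Suppose that $n>2^R$, and fix any $(s,d)$. Two of the loads, $Z_i$ and $Z_j$, are then the same function of the seed. By Lemma 3, some other secret $s'$ makes them differ with probability $p\ge1/2$.

Let $S$ be uniform on $\{s,s'\}$ and let $D=d$. With $H$ the binary entropy in nats,

$$I(Z_i\oplus Z_j;S)=H(p/2)-\tfrac12H(p)\ge H(1/4)-\tfrac12\ln2>\tfrac15,$$

because the middle expression increases in $p$. So $\mathcal I_2^{\rm wc}\le1/5$ forces $n\le2^R$. □
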